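# A Short Proof of Exponential ReLU Expression Rates for Data-to-QoI Maps in Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Herrmann, Schwab and Zech showed that, under additive Gaussian observation noise, deep ReLU neural networks approximate the map from the data to the posterior expectation of a quantity of interest (QoI) at an exponential rate. We give a short, self-contained proof of their theorem. The main observation is that Yarotsky's multiplication network also divides, at no extra cost, once its biases are replaced by a third input. A single telescoping identity therefore supplies all the arithmetic, and the only analytic estimate comes from completing a square. The resulting bounds are slightly stronger than the original ones: for data in a cube in $\mathbb R^K$, error $O(e^{-N})$ is attained with depth $O(N\log N)$ and size $O(N^{K+1}/\log^K N)$.

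**Key words:** Bayesian inverse problems, deep ReLU neural networks, division, exponential convergence

**Subject Classification:** 41A25, 41A46, 68T07

## 1 Introduction

A Bayesian estimate is a quotient $Z'(\delta)/Z(\delta)$ of two integrals against the prior, both depending on the observation data $\delta\in\mathbb R^K$. When the forward model is a partial differential equation (PDE), these integrals are expensive, and one would like to replace the *data-to-QoI map* $\delta\mapsto Z'(\delta)/Z(\delta)$ by a small neural network (NN). The main result of Herrmann, Schwab and Zech [6, Theorem 5.5] states that, for Gaussian noise, NNs with rectified linear unit (ReLU) activation achieve this with exponential accuracy, however rough the forward map is. We prove this result by elementary means.

### 1.1 Previous Work

The proof in [6] first shows that $Z$ and $Z'$ are entire, using a theorem on holomorphic parameter integrals and Hartogs' theorem. Their Taylor polynomials are controlled by Cauchy estimates and emulated by networks based on Yarotsky's approximate multiplication [13]. The quotient is then formed with a separate network for $z\mapsto1/z$. For $K>1$, this network comes from the expression theorem for holomorphic maps of Opschoor, Schwab and Zech [10]. For $K=1$, it is built in [6, Appendix C] from splines on a geometric mesh. That construction uses Lebesgue constants of Gauss–Lobatto points, Markov's inequality and the spline emulation of [9].

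Exponential rates for general analytic functions are proved in [3, 10], and a construction based on Chebyshev interpolation is given in [5]. One can apply [10] directly to $Z'/Z$. This leaves the approximation argument to [10], and the resulting relation between error and size depends on the domain of holomorphy of the quotient. It does not give the uniformity of constants asserted in [6]. Other dedicated networks for the reciprocal are found in [12] and [8, Lemma F.7].

### 1.2 Contributions

Our proof rests on the identity

$$
\frac{xy}{z}=\sum_{k\ge0}4^{-k}\big(|s_k|-|t_k|\big)\qquad(z>0,\ |x|,|y|\le z), \tag{1}
$$

where

$$
s_0=\frac{x+y}2,\quad t_0=\frac{x-y}2,\qquad s_{k+1}=2|s_k|-z,\quad t_{k+1}=2|t_k|-z. \tag{2}
$$

The right-hand side of (1) involves only linear maps and absolute values, so its partial sums are ReLU NNs in all three variables. With $z=1$ they generate the monomials. With $z$ equal to the approximate denominator they perform the division in Bayes' formula.

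The proof thus needs no separate reciprocal network, no complex analysis and no interpolation theory. One construction serves every $K\ge1$, and no approximation result is quoted.

Several ingredients are borrowed. For $z=1$, (1) is a form of Yarotsky's construction [13], and a derivation of his squaring network with an exact remainder appears in [7, Section 3.2]. Treating the bias as an additional input is a familiar device, see e.g. [1]. Homogeneous folding maps also underlie the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [2]. Computing monomials by doubling the degree is standard, see e.g. [9], as is expanding a Gaussian kernel under a mixing integral, see e.g. [4]. The step we have not seen elsewhere is the use of the homogeneous form (1) for division.

### 1.3 Outline

Section 2 fixes the setting. Section 3 writes the data-to-QoI map as a quotient of power series. Section 4 constructs the networks, proves the expression rate bound (Theorem 4.3), and deduces the theorem of [6] (Theorem 4.4). Section 5 records a consequence for the reciprocal.

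### 1.4 Notation

For $\nu\in\mathbb N_0^K$ we write $|\nu|=\sum_i\nu_i$, $\nu!=\prod_i\nu_i!$ and $x^\nu=\prod_ix_i^{\nu_i}$. The $\ell^1$-norm on $\mathbb R^K$ is $\|\cdot\|_1$, and $\log$ is the natural logarithm. The letter $C$, without subscript, denotes positive constants that depend *only on $K$* and may change from line to line.

## 2 Bayesian Inverse Problems

Let $\pi_0$ be a prior probability measure on a measurable space $X$ of uncertain inputs. Let $G:X\to\mathbb R^K$ be a measurable forward map, and let $\phi\in L^1(X,\pi_0)$ be a real-valued QoI. In PDE applications, $G$ and $\phi$ are functionals of the solution with input $u\in X$.

The data are $\delta=G(u)+\eta$, where $\eta\sim N(0,\Sigma)$ is independent of $u$ and $\Sigma$ is symmetric positive definite. With the potential

$$
\Phi(u;\delta)=\tfrac12(\delta-G(u))^\top\Sigma^{-1}(\delta-G(u)),
$$

the expectation of $\phi$ under the posterior $\pi^\delta$ is

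$$
\mathbb E^{\pi^\delta}[\phi]=\frac{Z'(\delta)}{Z(\delta)},\qquad Z'(\delta)=\int_X\phi\,e^{-\Phi(\cdot\,;\delta)}\,d\pi_0,\qquad Z(\delta)=\int_Xe^{-\Phi(\cdot\,;\delta)}\,d\pi_0. \tag{3}
$$

This contains the setting of [6, Theorem 5.5]. We fix $r>0$ and approximate (3) on $[-r,r]^K$. A constant is called *problem dependent* if it may depend on $K,r,\Sigma,G,\phi$ and $\pi_0$.

## 3 Regularity of the Data-to-QoI Map

The following lemma is all we need to know about the inverse problem.

**Lemma 3.1** *There are problem dependent constants $c>0$ and $M\ge1$, and real power series $P(x)=\sum_\nu p_\nu x^\nu$ and $Q(x)=\sum_\nu q_\nu x^\nu$, such that*

$$
\sum_{\nu\in\mathbb N_0^K}\big(|p_\nu|+|q_\nu|\big)\lambda^{|\nu|}\le M^{\lambda^2}\qquad\text{for all }\lambda\ge1, \tag{4}
$$

*and such that $\mathbb E^{\pi^{rx}}[\phi]=P(x)/Q(x)$ and $Q(x)\ge c$ for all $x\in[-1,1]^K$.*

**Proof.** Define the functions $a=r\Sigma^{-1}G$ and $h=\frac12G^\top\Sigma^{-1}G$ on $X$. Then

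$$
-\Phi(u;rx)=a(u)^\top x-h(u)-\tfrac12r^2x^\top\Sigma^{-1}x .
$$

The last term does not depend on $u$ and cancels in the quotient (3). We therefore take

$$
P(x)=\int_X\phi\,e^{a^\top x-h}\,d\pi_0,\qquad Q(x)=\int_Xe^{a^\top x-h}\,d\pi_0 .
$$

On $[-1,1]^K$ we have $Q\ge c:=\int_Xe^{-\|a\|_1-h}\,d\pi_0>0$.

By equivalence of norms on $\mathbb R^K$, there is $b>0$ with $\|a\|_1\le2\sqrt{bh}$. Completing the square gives $\lambda\|a\|_1-h\le b\lambda^2$. Hence, for $\lambda\ge1$,

$$
\sum_\nu\lambda^{|\nu|}\int_X(|\phi|+1)\frac{|a^\nu|}{\nu!}e^{-h}\,d\pi_0=\int_X(|\phi|+1)\,e^{\lambda\|a\|_1-h}\,d\pi_0\le M^{\lambda^2},
$$

where $M:=(\|\phi\|_{L^1}+1)e^b$. By Fubini's theorem we may integrate $e^{a^\top x}=\sum_\nu a^\nu x^\nu/\nu!$ term by term, for every $x\in\mathbb R^K$. The resulting coefficients satisfy (4). $\square$

## 4 Exponential Expression Rate

### 4.1 Definitions and Architecture

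Let $\sigma(t)=\max\{0,t\}$ act componentwise. A *ReLU NN* of *depth* $L$ has the form

$$
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0
$$

with affine maps $A_\ell$. Its *size* is the number of nonzero weights and biases. This is the feed-forward architecture of [6], without skip connections. We regard affine maps as NNs of depth zero, and note that

$$
t=\sigma(t)-\sigma(-t),\qquad|t|=\sigma(t)+\sigma(-t). \tag{5}
$$

We combine NNs in the two usual ways, cf. [11]. NNs of equal depth run *in parallel* by means of block diagonal matrices, and their sizes add. A *chain* $f=f_p\circ\dots\circ f_1$ of NNs is a NN with

$$
\operatorname{depth}(f)\le\sum_{i=1}^p\big(1+\operatorname{depth}(f_i)\big),\qquad\operatorname{size}(f)\le4\sum_{i=1}^p\operatorname{size}(f_i). \tag{6}
$$

To see this, insert the first identity in (5) between consecutive members of the chain. Each affine map then has its rows and its columns duplicated, up to sign, at most once.

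### 4.2 Products, Quotients and Monomials

**Lemma 4.1** *For every $N\in\mathbb N$ there is a ReLU NN $D_N:\mathbb R^3\to\mathbb R$, with depth and size at most an absolute constant times $N$, such that for $z>0$ and $|x|,|y|\le z$,*

$$
\Big|D_N(x,y,z)-\frac{xy}z\Big|\le4^{-N}z,\qquad|D_N(x,y,z)|\le z .
$$

**Proof.** Define $s_k,t_k$ by (2). By induction they lie in $[-z,z]$. The numbers $R_k:=4^{-k}(s_k^2-t_k^2)/z$ therefore satisfy $|R_k|\le4^{-k}z$, and $R_0=xy/z$. Squaring the recursion gives

$$
s_{k+1}^2-t_{k+1}^2=4(s_k^2-t_k^2)-4z\big(|s_k|-|t_k|\big),
$$

that is, $R_k-R_{k+1}=4^{-k}(|s_k|-|t_k|)$. Summing over $k<N$, we obtain

$$
\sum_{k=0}^{N-1}4^{-k}\big(|s_k|-|t_k|\big)=\frac{xy}z-R_N .
$$

Let $D_N$ be this sum clipped to $[-z,z]$. Clipping does not increase the error, because $xy/z\in[-z,z]$.

To realize $D_N$, start from $(s_0,t_0,z,0)$, apply

$$
(s,t,z,w)\mapsto\big(2|s|-z,\ 2|t|-z,\ z,\ w+4^{-k}(|s|-|t|)\big)
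$$

for $k=0,\dots,N-1$, and output $\sigma(w+z)-\sigma(w-z)-z$. By (5), each of these maps is a NN of depth at most one and of bounded size. Now apply (6). $\square$

**Lemma 4.2** *Let $J,N\in\mathbb N$ and $m=2^J$. There is a ReLU NN $x\mapsto(v_\nu(x))_{|\nu|\le m}$, of depth at most $CNJ$ and size at most $CNm^K$, such that*

$$
|v_\nu(x)-x^\nu|\le m\,4^{-N}\qquad\text{for all }x\in[-1,1]^K,\ |\nu|\le m .
$$

**Proof.** Stage $j=0,\dots,J$ computes approximations $v^j_\nu\in[-1,1]$ of all monomials of degree at most $2^j$. Let $e_j$ be their largest error on $[-1,1]^K$. Stage $0$ is the affine map $x\mapsto(1,x_1,\dots,x_K)$, so $e_0=0$.

For $j\ge1$ and $|\nu|\le2^j$, fix a splitting $\nu=\alpha+\beta$ with $\alpha,\beta\in\mathbb N_0^K$ and $|\alpha|,|\beta|\le2^{j-1}$. Put

$$
v_\nu^j:=D_N\big(v_\alpha^{j-1},v_\beta^{j-1},1\big)\in[-1,1].
$$

All exact and approximate factors lie in $[-1,1]$, so $e_j\le2e_{j-1}+4^{-N}$. Hence $e_J\le(2^J-1)4^{-N}$, and we take $v_\nu=v_\nu^J$.

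Stage $j\ge1$ consists of at most $2^{(j+1)K}$ parallel copies of $D_N$, preceded by an affine map with three nonzero entries per copy. There are at most $2(2m)^K$ copies in all, and (6) gives the bounds on depth and size. $\square$

### 4.3 Deep ReLU Approximation

**Theorem 4.3** *In the setting of Section 2, there is a problem dependent constant $B$ such that for every integer $N\ge2$ some ReLU NN $\tilde g_N$ satisfies*

$$
\sup_{\delta\in[-r,r]^K}\big|\mathbb E^{\pi^\delta}[\phi]-\tilde g_N(\delta)\big|\le Be^{-N},
$$

$$
\operatorname{depth}(\tilde g_N)\le CN\log N,\qquad\operatorname{size}(\tilde g_N)\le C\frac{N^{K+1}}{(\log N)^K}.
$$

**Proof.** Write $x=\delta/r\in[-1,1]^K$, and take $P,Q,c,M$ from Lemma 3.1. By (4) with $\lambda=1$, we have $|P|\le M$ and $c\le Q\le M$.

**Step 1.** We approximate the numerator and the denominator. Let $m$ be the power of two with $6N/\log N\le m<12N/\log N$. With $v_\nu$ from Lemma 4.2, set

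$$
\tilde P=\sum_{|\nu|\le m}p_\nu v_\nu,\qquad\tilde Q=\sum_{|\nu|\le m}q_\nu v_\nu .
$$

Apply (4) with $\lambda=1$ to the terms with $|\nu|\le m$, and with $\lambda=N^{1/3}$ to the remaining terms. This gives

$$
|P-\tilde P|+|Q-\tilde Q|\le Mm\,4^{-N}+N^{-m/3}M^{N^{2/3}}=:\varepsilon_N .
$$

Since $4>e$ and $N^{-m/3}\le e^{-2N}$, we have $e^N\varepsilon_N\to0$. In particular, there is a problem dependent $N_0$ such that $\varepsilon_N\le\min\{e^{-N},c/2\}$ for all $N\ge N_0$.

**Step 2.** We divide. For $N\ge N_0$ we have $|\tilde P|\le2M$ and $c/2\le\tilde Q\le2M$. With $\theta:=c/(4M)$, both $|\theta\tilde P|$ and $\theta$ are at most $\tilde Q$. Lemma 4.1 therefore applies to

$$
\tilde g_N(\delta):=\theta^{-2}D_N\big(\theta\tilde P(x),\ \theta,\ \tilde Q(x)\big)
$$

and yields

$$
\Big|\tilde g_N-\frac PQ\Big|\le\Big|\tilde g_N-\frac{\tilde P}{\tilde Q}\Big|+\frac{|(\tilde P-P)Q-P(\tilde Q-Q)|}{Q\tilde Q}\le\frac{2M}{\theta^2}4^{-N}+\frac{2M}{c^2}e^{-N}.
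$$

For $N<N_0$ we take $\tilde g_N=0$, whose error is at most $M/c$. The error bound follows for all $N$, with $B$ sufficiently large.

**Step 3.** We bound depth and size. For $N\ge N_0$, the network $\tilde g_N$ is a chain of five maps: the scaling $\delta\mapsto\delta/r$, the NN of Lemma 4.2, an affine map with at most $2(m+1)^K+1$ nonzero entries, the NN $D_N$, and the scaling by $\theta^{-2}$. By (6), its depth is at most $CN\log m$ and its size is at most $CNm^K$. The choice of $m$ gives the claim. $\square$

The theorem of [6] now follows by choosing $N$. Let $Z_{\min}$ and $Z_{\max}$ be the extreme values of $Z$ on $[-r,r]^K$, and put $\Lambda=\lceil\log(Z_{\max}/Z_{\min})\rceil$. Part (i) below presupposes $\Lambda\ge1$. This always holds: for $K=1$, the function $Z(\delta)=e^{-\delta^2/(2\Sigma)}Q(\delta/r)$ is positive, real analytic and tends to zero at infinity, so it is not constant on any interval.

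**Theorem 4.4 ([6, Theorem 5.5])** *In the setting of Section 2, there are ReLU NNs $\tilde f_n$, $n\in\mathbb N$, whose errors*

$$
E_n:=\sup_{\delta\in[-r,r]^K}\big|\mathbb E^{\pi^\delta}[\phi]-\tilde f_n(\delta)\big|
$$

*and whose depths and sizes satisfy the following bounds. The constant $C$ depends only on $K$, while $C_\kappa$ depends on $\kappa$ and on the problem.*

*(i) If $K=1$, then with the absolute constant $\kappa=1$,*

$$
E_n\le C_\kappa\exp\big(-\kappa n/\sqrt\Lambda\big),
$$

$$
\operatorname{depth}(\tilde f_n)\le C(1+n\log n+\log^3n),\qquad\operatorname{size}(\tilde f_n)\le C\big[1+n^2\big(\log n+\log\lceil\sqrt\Lambda\,\rceil\big)\big].
$$

*(ii) If $K>1$, then for every $\kappa>0$,*

$$
E_n\le C_\kappa e^{-\kappa n},\qquad\operatorname{depth}(\tilde f_n)\le C(1+n^{3/2}\log n),\qquad\operatorname{size}(\tilde f_n)\le C(1+n)^{K+1}.
$$

**Proof.** For $n\le2$ take $\tilde f_n=0$, which affects only $C_\kappa$. Let $n\ge3$.

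(i) Take $\tilde f_n=\tilde g_n$. Then $E_n\le Be^{-n}\le Be^{-n/\sqrt\Lambda}$. The depth is at most $Cn\log n$, and the size is at most $Cn^2/\log n\le Cn^2\log n$.

(ii) Take $\tilde f_n=\tilde g_N$ with $N=\lceil n\sqrt{\log n}\,\rceil$, so that $n\le N\le2n\sqrt{\log n}$. Then

$$
\operatorname{depth}(\tilde f_n)\le Cn(\log n)^{3/2}\le Cn^{3/2}\log n,
$$

$$
\operatorname{size}(\tilde f_n)\le Cn^{K+1}(\log n)^{(1-K)/2}\le Cn^{K+1}.
$$

Finally, $E_n\le Be^{-n\sqrt{\log n}}\le C_\kappa e^{-\kappa n}$ for every $\kappa>0$, because $\sqrt{\log n}\to\infty$. $\square$

**Remark 4.5** *The strength of (ii) lies in the independence of $C$ from $\kappa$, which is asserted for the size bound in the proof of [6, Theorem 5.5]. Without it, one value of $\kappa$ would give all others by rescaling $n$. In Theorem 4.4, even the networks are independent of $\kappa$.*

## 5 Conclusions and Extensions

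The expression rates of [6] follow from the coefficient bound (4) and the identity (1). Gaussian noise enters only through Lemma 3.1. As in [6], the constants in the error bounds depend on $\Sigma$ and $r$, and we make no claim about the small noise limit.

Lemma 4.1 also improves the approximation of the reciprocal. On an interval $[z_0,z_1]\subset(0,\infty)$ it gives

$$
\Big|\frac1z-z_0^{-2}D_N(z_0,z_0,z)\Big|\le\frac{z_1}{z_0^2}\,4^{-N}.
$$

On a fixed interval, accuracy $\varepsilon$ is thus reached with size $O(\log(1/\varepsilon))$. The corresponding bounds are $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ in [6, Lemma C.1] and $O(\log^3(1/\varepsilon))$ in [12].

## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.*, 18(19):1–53, 2017.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

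[3] W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.*, 61(10):1733–1740, 2018.

[4] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29(5):1233–1263, 2001.

[5] L. Herrmann, J. A. A. Opschoor, and C. Schwab. Constructive deep ReLU neural network approximation. *J. Sci. Comput.*, 90:75, 2022.

[6] L. Herrmann, C. Schwab, and J. Zech. Deep neural network expression of posterior expectations in Bayesian PDE inversion. *Inverse Problems*, 36(12):125011, 2020. Statement numbers refer to Research Report 2020-02, Seminar for Applied Mathematics, ETH Zürich, revision of July 2020.

[7] D. Huybrechs. On the algorithmic construction of deep ReLU networks, 2025. arXiv:2506.19104.

[8] K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.

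[9] J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18(5):715–770, 2020.

[10] J. A. A. Opschoor, C. Schwab, and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.*, 55(1):537–582, 2022.

[11] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Netw.*, 108:296–330, 2018.

[12] M. Telgarsky. Neural networks and rational functions. In *Proceedings of the 34th International Conference on Machine Learning*, pages 3387–3393, 2017.

[13] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
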